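# An Unbounded Capacity Gap between Box Embeddings with Learned and Fixed Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings are trained with smoothed intersections, and the T-BOX model lets every node learn its own smoothing temperature. We prove that this adds capacity which no fixed number of extra dimensions can supply at fixed temperatures. We give an explicit sequence of transitively closed DAGs, each represented exactly by five-dimensional T-BOX embeddings with one learned temperature per node, confined to any prescribed interval. For every $d$ and $K$, only finitely many of these DAGs are represented exactly by $d$-dimensional boxes whose temperatures are shared by all nodes and have intersection-to-volume ratio at most $K$. The same holds for vector, complex, hyperbolic, order and cone embeddings of any fixed dimension. All models are allowed unlimited precision. The gap is qualitative: we prove that the required dimension tends to infinity, but give no rate.

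## 1 Introduction

A geometric embedding of a directed graph assigns an object to each node and reads edges from the relative position of two objects. Box embeddings [18] use axis-parallel boxes, and predict an edge when one box covers a large enough fraction of another. Hard intersections have poor gradients, so in practice they are smoothed at some temperature [6, 16].

Boratko et al. [4] made the temperature a learned parameter of each node. Their model, T-BOX, outperforms the shared-temperature model BOX at equal dimension. At their smallest parameter budget, however, BOX does better by spending its parameters on twice as many dimensions. Their capacity theorems concern the zero-temperature limit, where the two models coincide.

This leaves two questions. The first is *whether a learned temperature is merely another coordinate*, in the sense that every graph with a $d$-dimensional T-BOX embedding has a BOX embedding in some dimension depending only on $d$. The second is *how to prove lower bounds against smoothed models*. The usual tool, sign-rank, is tied to linear scores, whereas smoothed energies contain nested logarithms and exponentials.

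We answer the first question negatively for fixed temperatures, by developing a method for the second. Our contributions are as follows.

**Methodological Contributions (§3).** We define *analytic models*. They include every semialgebraic model and every baseline in [4], provided that the ratio of BOX's two temperatures is bounded (Proposition 1).

**Theoretical Contributions (§4).** For an explicit sequence of DAGs $G_N$ we prove:

- Five-dimensional T-BOX represents every $G_N$ exactly, even if the temperatures may vary by only one percent (Theorem 1).
- Each analytic model represents only finitely many $G_N$ exactly (Theorem 2).

## 2 Background: Embedding Directed Graphs

An energy $\mathrm E$ *represents* a directed graph $(V,E)$ if there are node parameters and a threshold $\theta$ such that $(i,j)\in E\iff \mathrm E(i,j)<\theta$ for all $i\ne j$. Throughout, representation is exact and parameters are arbitrary real numbers.

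### 2.1 Boxes and Temperatures

Write $\mathrm{sp}_\tau(z)=\tau\log(1+e^{z/\tau})$. Suppose that in one dimension nodes $i$ and $j$ have intervals $[x^-,x^+]$ and $[y^-,y^+]$. The smoothed length of their intersection and the energy of [4] can be written as

$$\ell=(y^+-y^-)-\mathrm{sp}_\tau(x^--y^-)-\mathrm{sp}_\tau(y^+-x^+),\qquad \mathrm E(i,j)=\log\frac{\mathrm{sp}_\nu(y^+-y^-)}{\mathrm{sp}_\nu(\ell)}\ge0. \tag{1}$$

Energies add over dimensions.

In BOX, the intersection temperature $\tau$ and the volume temperature $\nu$ are shared by all nodes. We let them depend on the graph and on the dimension. The original Gumbel boxes [6] correspond to $\tau=\nu$, and the hyperparameter search in [4] has $\tau/\nu\le5$.

In T-BOX, node $i$ has its own temperatures $t_I(i)$ and $t_V(i)$. A pair uses $\tau=(t_I(i)+t_I(j))/2$ and $\nu=(t_V(i)+t_V(j))/2$. (The formula for $\tau$ is printed in [4] with $t_V(j)$ in place of $t_I(j)$. Our construction works under either reading.)

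### 2.2 Other Geometries

The remaining baselines in [4] are the vector models SIM, BILINEAR and COMPLEX, the order embeddings OE and POE, hyperbolic entailment cones (HEC), and HYPERBOLIC. The last of these adds a softplus penalty on the difference of norms to the squared Lorentzian distance.

A model is *semialgebraic* if its edge test is a fixed Boolean combination of polynomial inequalities in node and global parameters. Hard boxes and ReLU decoders of fixed architecture are examples.

## 3 Analytic Models

With a shared temperature, an exponential such as $e^{(x^--y^-)/\tau}$ is a function of one node times a function of the other. The following definition isolates this property.

**Definition 1.** A function $H$ is *admissible* if it is real analytic on a neighborhood of $[0,1]^k$. An *$H$-kernel* on $X\times Y$ is a function

$$B(x,y)=H(z_1,\dots,z_k),\qquad z_c=\min\{1,\,u_c(x)v_c(y)\},$$

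where $u:X\to(0,\infty)^k$ and $v:Y\to(0,\infty)^k$ are arbitrary. We call the $z_c$ *clipped products*.

An *analytic model* consists of admissible functions $H_1,\dots,H_m$ and a map $\Phi:\{-,0,+\}^m\to\{0,1\}$. It represents $(V,E)$ if there are $H_l$-kernels $B^l$ on $V\times V$ such that, for $i\ne j$,

$$(i,j)\in E\iff\Phi\big(\operatorname{sgn}B^1(i,j),\dots,\operatorname{sgn}B^m(i,j)\big)=1 .$$

**Proposition 1.** *Fix $d$ and $K$. For each of the following, a single analytic model represents every graph that it represents:*

1. *$d$-dimensional BOX with $\tau/\nu\le K$ in every dimension;*
2. *$d$-dimensional SIM, BILINEAR, COMPLEX, OE, POE, HEC or HYPERBOLIC;*
3. *any fixed semialgebraic model.*

The proof is in Appendix A.

## 4 Theoretical Analysis

### 4.1 Representational Capacity

Define the score
$$S(x,y)=x_1y_1+x_2y_2+x_3y_3+x_4+y_4,$$
and let $\Gamma_N=\{k/N:k\in\mathbb Z,\ |k|\le N^2\}$. The graph $G_N$ has a source for each $x\in\Gamma_N^5$ and a sink for each $y\in\Gamma_N^5$. Its only edges are

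$$x\to y\quad\text{when}\quad S(x,y)>e^{x_5y_5}. \tag{2}$$

It has no directed path of length two, so it is a transitively closed DAG.

**Theorem 1.** *Let $0<t_0<t_1$ and $\nu>0$. Every $G_N$ is represented by five-dimensional T-BOX with all volume temperatures equal to $\nu$ and with one intersection temperature per node, lying in $[t_0,t_1]$.*

*Proof Sketch.* Let each sink protrude slightly from each source. To first order, the energy is a weighted sum of the protrusions, and four dimensions produce $S$. In the fifth dimension, a temperature controlled by the source divides a coordinate of the sink, which produces $e^{x_5y_5}$. See Appendix B.

**Theorem 2.** *Each analytic model represents only finitely many of the graphs $G_N$.*

**Corollary 1.** *For every $K$, the dimension needed to represent $G_N$ by BOX with $\tau/\nu\le K$ tends to infinity with $N$. So does the dimension needed by each of the other baselines in §2.2. Five dimensions always suffice for T-BOX.*

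A competing model need not compute either side of (2). It may embed the nodes in any way it likes and must only match the edges. The proof of Theorem 2 shows that the right side of (2) can nevertheless be recovered from boundedly many of its scores. The remaining subsections give the three steps.

### 4.2 Local Rank

A *scaling* is a function $\rho(x,y)=\rho_1(x)\rho_2(y)$ with $\rho_1,\rho_2>0$. A finite $H$-kernel is *$\eta$-flat* if, for each $c$, the products $u_c(x)v_c(y)$ either all exceed $1$ or all lie in one subinterval of $(0,1]$ of length $\eta^2$.

**Lemma 1.** *For every admissible $H$ there is an integer $r$ with the following property. If $\eta\le1/r$, $B$ is an $\eta$-flat $H$-kernel, and $\rho$ is a scaling with $|\rho B|\le1$, then $\rho B$ is entrywise within $r\eta$ of a matrix of rank at most $r$.*

Truncating a Taylor series does not prove this. Cancellation can make $B$ smaller than any power of $\eta$, and $\rho$ then magnifies the discarded terms. We use division of convergent power series instead.

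Call a nowhere-zero matrix *$C$-balanced* if all its cross-ratios $\frac{B(x,y)B(x',y')}{B(x,y')B(x',y)}$ have modulus in $[e^{-C},e^C]$.

**Lemma 2.** *For every admissible $H$ and integer $p$ there are $n$ and $C$ such that every nowhere-zero $n\times n$ $H$-kernel has a $C$-balanced $p\times p$ submatrix.*

Both lemmas are proved in Appendix C. In contrast, the matrix $(e^{-Lab})_{a,b\le n}$ has no $C$-balanced $2\times2$ submatrix once $L>C$. This will give the final contradiction.

### 4.3 Homogenization

A *pattern* is an integer matrix of the form $t_{ij}=\alpha_i+\beta_j+\pi_i\kappa_j$ with real $\alpha_i,\beta_j,\pi_i,\kappa_j$. A *realization at scale $\delta$* consists of points $x_i,y_j\in[-10,10]^4$ with $S(x_i,y_j)=\delta t_{ij}$. The next result finds realizations on which a kernel is, after scaling, nearly a function of $S$ alone.

**Proposition 2.** *Let $H_1,\dots,H_m$ be admissible, and let $r$ satisfy Lemma 1 for all of them. For every integer $T\ge1$ and every $\varepsilon>0$ there is $\delta>0$ such that the following holds.*

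*Let $B^l$ be measurable, nowhere-zero $H_l$-kernels on $\mathbb R^4\times\mathbb R^4$. Consider all patterns with at most $r+1$ rows and columns and with entries in $\{0,\dots,T\}$. They have realizations at scale $\delta$ with this property. For each $l$ and each nonempty $J\subseteq\{0,\dots,T\}$, there are a scaling $\rho$ and a function $f:J\to\mathbb R$ with $\max|f|=1$ such that, for each of these patterns with entries in $J$:*

*(a) $|(\rho B^l)(x_i,y_j)-f(t_{ij})|\le\varepsilon$ for all $i,j$;*

*(b) the matrix $\big((\rho B^l)(x_i,y_j)\big)$ is entrywise within $\varepsilon$ of a matrix of rank at most $r$.*

*Proof Sketch.* Each level set of $S$ contains many complete bipartite blocks. Lemma 2 and a VC-dimension bound control a kernel on each block. The blocks overlap enough to extend this control to the whole level set (Appendix D). A random realization then has the required properties (Appendix E).

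### 4.4 Recovering the Threshold

**Lemma 3.** *Let $T\ge r^2+3r$, and let $f:\{0,\dots,T\}\to\mathbb R$ be nonzero. Suppose $(f(t_{ij}))$ is singular for every $(r+1)\times(r+1)$ pattern with entries in this range. Then, on some residue class modulo $r!$ within $[r,T-r]$, $f$ agrees with a nonzero polynomial of degree less than $r$.*

*Proof Sketch for Theorem 2.* Take $x_5=a$ and $y_5=-Lb$, so that the edge test is $S>e^{-Lab}$. By Proposition 2 and Lemma 3, the kernels of the model behave like polynomials in $S$, and one of these must vanish at $e^{-Lab}$. The size of a root is determined by the ratio of two coefficients. As functions of $(a,b)$, these coefficients are again analytic kernels, up to a common denominator. Lemma 2 therefore bounds a cross-ratio of $e^{-Lab}$ independently of $L$, which is impossible. Appendix F gives the complete proofs.

## 5 Related Work

**Box Embeddings.** Probabilistic boxes were introduced in [18] and smoothed in [6, 16]. Boratko et al. [4] introduced T-BOX and proved that boxes represent every DAG. Zhang et al. [22] extended boxes to model directed cycles. We know of no earlier unbounded separation between learned and fixed temperatures.

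**Dimension Lower Bounds.** The dimension of vector embeddings is governed by sign-rank [2]. This yields lower bounds for retrieval [20] and for hierarchies [9]. Bun and Juvekar [5] obtain an exponential sign-rank gap for intersections of halfspaces of growing dimension. As in their work, we pass to the sphere and study pairs with a prescribed inner product.

The classical methods cannot give an unbounded gap here, even against vectors. T-BOX is definable in the o-minimal real exponential field [21], so in fixed dimension its graphs have bounded VC dimension [15] and large homogeneous rectangles [1]. This is the barrier identified in [13]. Comparing structures under arbitrary re-encoding of their elements is also the subject of Walsberg's trace definability [19].

**Techniques.** Lemma 1 combines Grauert–Hironaka division [3, 11] with the device, used by Denef and van den Dries [7], of dividing a series by a dominant coefficient. Lemma 4 is a sparse counterpart of regularity for bounded VC dimension [17], and starts from weak regularity [8]. Lemma 5 uses a cone argument of the kind familiar from coboundary expansion [12].

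## 6 Conclusion

For exact representation, one learned temperature per node cannot be replaced by any fixed number of dimensions at fixed temperatures. The reason is that a learned temperature lets one node multiply the other's coordinate inside an exponential.

Our proof uses compactness and gives no rate of growth. It does not address approximate reconstruction, bounded precision, or training. It also does not cover shared temperatures whose ratio $\tau/\nu$ grows without bound with the graph.

## A Proof: The Baselines Are Analytic

*Proof of Proposition 1.* A *feature* is any real function of a single node. Global parameters, including the threshold, are constant features.

Consider a polynomial in features of $i$ and $j$ whose coefficients are admissible functions of clipped products. Every feature can be written as $1/z-1/(1-z)$ with $z\in(0,1)$, and this $z$ is a clipped product whose other factor is $1$. Clearing the positive denominators gives a kernel of the same sign. Hence any fixed Boolean combination of sign tests on such polynomials is an analytic model. This proves item 3.

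The edge tests of SIM, BILINEAR, COMPLEX, OE and POE are semialgebraic. So is that of HEC, when its angles are compared through their sines and cosines.

If $w$ is a feature of $i$ plus a feature of $j$, then $e^{-|w|}=\min\{1,e^w\}\min\{1,e^{-w}\}$ is a product of clipped products. The identity $\mathrm{sp}_1(w)=\max(w,0)+\log(1+e^{-|w|})$ therefore handles HYPERBOLIC.

For BOX, consider one dimension and split into cases according to the order of the endpoints. In each case $w=\min(x^+,y^+)-\max(x^-,y^-)$ is a feature of $i$ plus a feature of $j$. Put

$$A^\pm=e^{-|x^\pm-y^\pm|/\tau},\qquad D=e^{-|w|/\nu},\qquad W=\big((1+A^+)(1+A^-)\big)^{-\tau/\nu}.$$

Then $e^{\ell/\nu}=e^{w/\nu}W$, so

$$\frac{\mathrm{sp}_\nu(\ell)}{\nu}=\begin{cases}\log(1+DW)&w\le0,\\ w/\nu+\log(D+W)&w>0.\end{cases}$$

Both logarithms are admissible functions of $(A^+,A^-,D,\tau/(K\nu))\in[0,1]^4$, because $W\ge4^{-K}$ there. An edge is present exactly when the product of these expressions over the $d$ dimensions exceeds a feature of $j$. This test has the required form. $\square$

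## B Proof: Five Dimensions Suffice for T-BOX

*Proof of Theorem 1.* Choose $\gamma>0$ so small that $e^{x_5y_5}-S(x,y)+\gamma$ is negative on edges. It is positive on all other source–sink pairs.

Put $w_k(y)=y_k+N+1$ and $\xi_k(x)=-x_k$ for $k\le3$. Put $w_4=1$ and $\xi_4(x)=(N+1)(x_1+x_2+x_3)-x_4$. The $w_k$ are positive, and
$$-S=\sum_{k\le4}\xi_kw_k-y_4 .$$

**Temperatures.** Give every sink the intersection temperature $(t_0+t_1)/2$. The temperature $\tau_x$ of a source–sink pair then depends only on the source, and can be anything in a nondegenerate interval. So for some $s_0$ and some small $\epsilon>0$ we can arrange that $1/\tau_x=s_0+\epsilon x_5$.

**Left endpoints.** Denote these by $P_k(x)$ for sources and $Q_k(y)$ for sinks. Set

$$P_5=\tau_x\log(h/\tau_x),\qquad Q_5=-y_5/\epsilon,\qquad w_5=h^{-1}e^{-s_0y_5/\epsilon}.$$

Then $w_5\,\tau_xe^{(P_5-Q_5)/\tau_x}=e^{x_5y_5}$. Hence $w_5\,\mathrm{sp}_{\tau_x}(P_5-Q_5)\to e^{x_5y_5}$ as $h\to0$.

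Next set $P_k=\xi_k+\Theta$ for $k\le4$, $Q_k=0$ for $k\le3$, and $Q_4=y_4-\gamma-\Theta w_5$. Taking first $h$ small and then $\Theta$ large gives

$$\sum_{k\le5}w_k\,\mathrm{sp}_{\tau_x}(P_k-Q_k)=\Theta\sum_{k\le5}w_k+\big(e^{x_5y_5}-S+\gamma\big)$$

up to an arbitrarily small error. Let $\omega_k=w_k/\sum_{k'}w_{k'}$. Then $\sum_k\omega_k\,\mathrm{sp}_{\tau_x}(P_k-Q_k)$ is less than $\Theta$ on edges and greater than $\Theta$ on the other source–sink pairs.

Perturb the vectors $\omega(y)$ within the open probability simplex so that they are distinct, preserving these strict inequalities. Also give the sources distinct vectors $\omega'(x)$ in that simplex.

**Right endpoints.** In dimension $k$, give sinks length $L/\omega_k(y)$ and sources length $L^2/\omega'_k(x)$. As $L\to\infty$, (1) gives

$$\mathrm E(x,y)=\frac1L\sum_k\omega_k\,\mathrm{sp}_{\tau_x}(P_k-Q_k)+O(L^{-2}).$$

Now let $(i,j)$ be any other ordered pair of distinct nodes. In some dimension, the interval of $j$ is longer than that of $i$ by a factor bounded away from $1$. For two sources or two sinks, this holds because distinct points of a simplex are incomparable. Since $\ell$ is at most the length of either interval and all terms of the energy are nonnegative, $\liminf\mathrm E(i,j)>0$.

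The threshold $\theta=\Theta/L$ therefore gives exactly $G_N$ for large $L$. $\square$

## C Local Rank Proofs

We write $\mathbb R\{\cdot\}$ for a ring of convergent power series. It is a Noetherian local ring. Give the variables positive weights, and order monomials by weighted degree, breaking ties lexicographically. The *initial monomial* of a nonzero series is its smallest monomial.

**Division theorem** [3, 11]. *Given nonzero convergent series $g_1,\dots,g_s$, every convergent series $h$ equals $\sum_i q_ig_i+h'$, where the $q_i$ and $h'$ are convergent and no monomial of $h'$ is divisible by the initial monomial of any $g_i$.*

*Proof of Lemma 1.* If the products in coordinate $c$ all exceed $1$, replace $u_c$ and $v_c$ by $1$. Otherwise, multiply $u_c$ and $v_c$ by reciprocal constants so that they have a common maximum $a\le1$. Flatness shows that each then varies by at most $\min(a,\eta^2/a)\le\eta$.

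Thus $B(x,y)=F(u(x),v(y))$, where $F(u,v)=H(u_1v_1,\dots,u_kv_k)$ is analytic near $[0,1]^{2k}$, and each coordinate of $u$ and of $v$ varies by at most $\eta$.

Suppose the lemma fails for every $r=n$, with parameter $\eta_n\le1/n$. Pass to a subsequence and translate the variables, so that all $u(x)$ and $v(y)$ tend to $0$ uniformly and $F\in\mathbb R\{u,v\}$. We suppress $n$. All $O(\cdot)$ bounds are uniform in $n$, $x$ and $y$.

Passing to further subsequences, we construct stages $s=0,1,\dots$. Stage $s$ consists of:

- a parameter vector $w\to0$ and positive numbers $c_1,\dots,c_s$, which depend on $n$;
- series $g_1,\dots,g_s\in\mathbb R\{u,w\}$ and $R\in\mathbb R\{u,v,w\}$, which do not.

These satisfy four conditions.

(i) Each $g_i(u,0)$ is nonzero. Its initial monomial $m_i$, for unit weights, is not divisible by any of $m_1,\dots,m_{i-1}$. No monomial of $R$ is divisible by any $m_i$.

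(ii) On a fixed neighborhood of $u=0$,
$$\rho_2(y)F(u,v(y))=\sum_{i\le s}Q_{iy}(u)\,c_i\,g_i(u,w)+\rho_2(y)R(u,v(y),w),$$
where the $Q_{iy}$ and their gradients are $O(1)$.

(iii) $\rho_1(x)\,c_i\,g_i(u(x),w)=O(1)$.

(iv) $c_{i+1}=O(c_i)$ for $i<s$. If $s\ge1$, each fixed coefficient of $\rho_2(y)R(\,\cdot\,,v(y),w)$ is $O(c_s)$.

Stage $0$ has $R=F$.

**Choosing a pivot.** Given stage $s$, expand $R=\sum_\beta R_\beta(v,w)u^\beta$. Finitely many coefficients $R_\beta$, $\beta\in I$, generate the ideal of all the coefficients. By Krull's intersection theorem,
$$R=\sum_{\beta\in I}R_\beta h_\beta\qquad\text{with } h_\beta\in\mathbb R\{u,v,w\}.$$
Let
$$c_{s+1}=\max_{y,\ \beta\in I}|\rho_2(y)R_\beta(v(y),w)|.$$
If this is zero for infinitely many $n$, stop on that subsequence.

Otherwise let $y^*$ attain the maximum, and put $\gamma_\beta=\rho_2(y^*)R_\beta(v(y^*),w)/c_{s+1}$. Along a subsequence, $\gamma$ converges to some $\gamma^0\ne0$. Append $v(y^*)$ and $\gamma-\gamma^0$ to the parameters. Then
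$$g_{s+1}=\sum_{\beta\in I}\gamma_\beta\, h_\beta(u,v(y^*),w)$$
is a fixed convergent series in $u$ and the enlarged parameter vector. At the actual parameter values,

$$c_{s+1}\,g_{s+1}=\rho_2(y^*)R(u,v(y^*),w). \tag{3}$$

Taking limits of coefficients in (3) shows that $g_{s+1}(u,0)$ is nonzero and has no monomial divisible by any of $m_1,\dots,m_s$. Condition (iii) for $i=s+1$ follows from (3), from (ii) and (iii) at stage $s$, and from $|\rho B|\le1$.

**Dividing.** Give all variables other than $u$ a weight exceeding the degrees of $m_1,\dots,m_{s+1}$. The initial monomial of $g_i$ is then $m_i$. Divide to get $h_\beta=\sum_{i\le s+1}q_{\beta i}g_i+h'_\beta$. Replace $R$ by $\sum_{\beta\in I}R_\beta h'_\beta$, and add
$$c_i^{-1}\sum_{\beta\in I}\rho_2(y)R_\beta(v(y),w)\,q_{\beta i}$$
to $Q_{iy}$, starting from $Q_{s+1,y}=0$. By (iv) we have $c_{s+1}=O(c_i)$, so the added term and its gradient are $O(1)$. The definition of $c_{s+1}$ gives (iv) for the new $R$. This completes stage $s+1$.

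**Termination.** The ideals $(m_1,\dots,m_s)$ increase strictly, so the process stops at some $s$. The last term of (ii) then vanishes, and

$$(\rho B)(x,y)=\sum_{i\le s}Q_{iy}(u(x))\cdot\rho_1(x)\,c_i\,g_i(u(x),w).$$

Fix a row $x_0$ and replace $Q_{iy}(u(x))$ by $Q_{iy}(u(x_0))$. This changes each entry by $O(\eta_n)$ and gives a matrix of rank at most $s$. For large $n$ this is a contradiction. $\square$

We use the product Ramsey theorem [10]: if the $a\times a$ submatrices of a sufficiently large matrix are colored with a fixed number of colors, then some submatrix of any prescribed size is monochromatic. We need $a=1$ and $a=2$.

*Proof of Lemma 2.* Take $r$ from Lemma 1. Choose $C$ and $\eta$ with $(r+1)(e^{-C/2}+r\eta)<1$. Coloring the entries gives a large $\eta$-flat submatrix.

Let $\Lambda=\log|B|$. For $i<i'$ and $j<j'$, color the corresponding $2\times2$ submatrix according to whether
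$$\Lambda_{ij}+\Lambda_{i'j'}-\Lambda_{ij'}-\Lambda_{i'j}$$
is greater than $C$, less than $-C$, or neither. Take a monochromatic square submatrix of size $\max(p,r+1)$. The third color proves the lemma. Reversing the columns turns the second color into the first, so it remains to exclude the first.

Scale so that $\Lambda_{ii}=0$ and $\Lambda_{i,i+1}=\Lambda_{i+1,i}$. These last entries are then less than $-C/2$. For $j>i+1$, rows $i,j-1$ and columns $j-1,j$ give $\Lambda_{ij}<\Lambda_{i,j-1}+\Lambda_{j-1,j}$. By induction and symmetry, all off-diagonal $\Lambda_{ij}$ are less than $-C/2$.

Every matrix within $r\eta$ of the leading $(r+1)\times(r+1)$ block of the scaled kernel is therefore strictly diagonally dominant, hence nonsingular. This contradicts Lemma 1. $\square$

## D Structure on Orthogonal Pairs

Let $\mu$ be the uniform measure on the unit sphere $\mathbb S\subset\mathbb R^5$, and let $\sigma$ be the rotation-invariant probability measure on orthogonal pairs. All sets and functions in this appendix are measurable.

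Let $U$ be a uniformly random three-dimensional subspace. Write $\mu_U$ and $\mu_{U^\perp}$ for the uniform measures on the unit spheres of $U$ and $U^\perp$. Write $\mu_{xx'}$ for the uniform measure on the 2-sphere orthogonal to $x$ and $x'$. Rotation invariance gives three facts.

- **(F1)** $\sigma=\mathbb E_U[\mu_U\times\mu_{U^\perp}]$.
- **(F2)** Three independent points from $\mu_U$ almost surely span $U$, and their unconditional law is absolutely continuous with respect to $\mu^3$. Indeed, under both laws the Gram matrix has a positive density on the same set. Given two of the points, $U^\perp$ cuts a uniformly random great circle from the 2-sphere orthogonal to them.
- **(F3)** Draw $y\sim\mu$, and then independent uniform $x,x'\perp y$. Given $x$ and $x'$, the point $y$ has law $\mu_{xx'}$. Moreover, $\mu^2$ has density proportional to $\sqrt{1-\langle x,x'\rangle^2}$ with respect to the law of $(x,x')$.

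**Lemma 4.** *For all $v$ and $\varepsilon>0$ there is $M$ with the following property. Suppose the sections $D_x$ of $D\subseteq\mathbb S\times\mathbb S$ have VC dimension at most $v$. Then the two copies of $\mathbb S$ can be partitioned into at most $M$ parts each, so that $D$ differs from a union of products of parts by a set of $\sigma$-measure at most $\varepsilon$.*

*Proof.* Define the cut norm
$$\|g\|_\sigma=\sup_{|\varphi|,|\psi|\le1}\Big|\int g(x,y)\varphi(x)\psi(y)\,d\sigma\Big|,$$
and define $\|g\|_U$ in the same way for $\mu_U\times\mu_{U^\perp}$. We claim that for any sequence of functions with $|g|\le1$,

$$\|g\|_\sigma\to0\quad\Longrightarrow\quad\mathbb E_U\|g\|_U\to0. \tag{4}$$

Put $h(x,x';U)=\int g(x,y)g(x',y)\,d\mu_{U^\perp}(y)$. The cut norm is at most the largest singular value, so

$$\|g\|_U^6\le\int h(x_0,x_1;U)\,h(x_1,x_2;U)\,h(x_2,x_0;U)\,d\mu_U^3. \tag{5}$$

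Let $\Pi_U$ be the orthogonal projection onto $U$, and set
$$\tilde h(x,x';U)=\int g(x,y)g(x',y)\,c_p(1-|\Pi_Uy|^2)^p\,d\mu_{xx'}(y),$$
where $c_p$ makes the weight a probability density. For fixed $x,x'$, the functions $h$ and $\tilde h$ average the same function on a 2-sphere, over a great circle and over a band around that circle respectively.

By the Funk–Hecke formula, these two averaging operators act on harmonics of degree $q$ with eigenvalues
$$P_q(0)\qquad\text{and}\qquad\tfrac12\int_{-1}^1P_q(s)\,c_p(1-s^2)^p\,ds,$$
where $P_q$ is the Legendre polynomial. We have $|P_q|\le1$, and $P_q\to0$ uniformly on $[-\frac12,\frac12]$. So the differences of the eigenvalues tend to $0$ as $p\to\infty$, uniformly in $q$. By (F2), $\mathbb E|h-\tilde h|\to0$ uniformly in $g$.

Both $h$ and $\tilde h$ are bounded by $1$. It therefore suffices to show, for fixed $p$, that the expectation of the right side of (5) tends to $0$ with $\tilde h$ in place of $h$.

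Expand the weight in monomials $y^\alpha$, whose coefficients are bounded functions of $U$. Put $h_\alpha(x,x')=\int g(x,y)g(x',y)y^\alpha\,d\mu_{xx'}(y)$. By (F2), the expectation is a fixed finite sum of terms

$$\int h_\alpha(x_0,x_1)\,h_{\alpha'}(x_1,x_2)\,h_{\alpha''}(x_2,x_0)\,w(x_0,x_1,x_2)\,d\mu^3,$$

with $w\in L^1(\mu^3)$ independent of $g$. Approximate $w$ in $L^1$ by finite sums of products of bounded one-variable functions, and fix $x_2$. This reduces the claim to showing that $\int h_\alpha(x,x')\varphi(x)\varphi'(x')\,d\mu^2\to0$ uniformly over $|\varphi|,|\varphi'|\le1$.

Rewrite this integral using (F3), and approximate the density in (F3) uniformly by a polynomial in $(x,x')$. For each monomial of that polynomial, integrating out $x'$ leaves the $\sigma$-integral of $g$ against a bounded function of $x$ times a bounded function of $y$. This is $O(\|g\|_\sigma)$, which proves (4).

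Now apply the energy-increment argument of [8] in $L^2(\sigma)$. For any $\gamma>0$ it gives partitions, of size bounded in terms of $\gamma$, such that
$$g=1_D-\mathbb E_\sigma[1_D\mid\text{products of parts}]$$
has $\|g\|_\sigma\le\gamma$.

By the packing bound for VC classes [14], there is $M_0=M_0(v,\varepsilon)$ such that, under any probability measure, every section $D_x$ is within $\varepsilon/4$ of one of $M_0$ sets. Applying this to $\mu_{U^\perp}$ and using (F1) gives

$$\int g^2\,d\sigma=\int g\,1_D\,d\sigma\le\varepsilon/4+M_0\,\mathbb E_U\|g\|_U.$$

By (4), this is at most $\varepsilon/2$ for a suitable $\gamma=\gamma(v,\varepsilon)$. Taking the majority value of $1_D$ on each product of parts has error at most $2\int g^2\,d\sigma\le\varepsilon$. $\square$

**Lemma 5.** *For every admissible $H$ and $\varepsilon>0$ there are $M$ and $C$ with the following property. For each nowhere-zero $H$-kernel $B$ on $\mathbb S\times\mathbb S$ there are at most $M$ scalings such that, at every pair outside a set of $\sigma$-measure $\varepsilon$, one of them satisfies $e^{-C}\le\rho|B|\le e^C$.*

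*Proof.* Let $\Lambda=\log|B|$, and let $\sigma(Z)\ge\varepsilon$. We find functions $\alpha,\beta$ such that $|\Lambda(x,y)-\alpha(x)-\beta(y)|\le C$ on a subset of $Z$ of measure at least $c'$. Here $C$ and $c'>0$ depend only on $H$ and $\varepsilon$. Applying this repeatedly to the uncovered set proves the lemma.

Take $n$ and $C_0$ from Lemma 2 with $p=3$. Draw $U$, then $n$ points from $\mu_U$ and $n$ points from $\mu_{U^\perp}$. By (F1) and Jensen's inequality, all $n^2$ pairs lie in $Z$ with probability at least $\varepsilon^{n^2}$. By symmetry, random $x_0,x_1,x_2\sim\mu_U$ and $y,y'\sim\mu_{U^\perp}$ therefore form a $C_0$-balanced block inside $Z$ with probability at least $c=\varepsilon^{n^2}/n^5$.

Write $\Delta_{xx'}(y)=\Lambda(x,y)-\Lambda(x',y)$. For the pair $x,x'$, say that $y'$ *matches* $y$ if
$$(x,y'),(x',y')\in Z\qquad\text{and}\qquad|\Delta_{xx'}(y)-\Delta_{xx'}(y')|\le C_0 .$$
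Call $y$ *popular* if its matches have $\mu_{xx'}$-measure at least $\gamma$.

The set of $(y,y')$ with $y$ unpopular and $y'$ a match has $\mu_{xx'}^2$-measure at most $\gamma$. By (F2), given $x_i$ and $x_j$, the sampled $y,y'$ are two points on a random great circle. Their law has a fixed density with respect to $\mu_{x_ix_j}^2$. So for a small $\gamma=\gamma(c)$, with probability at least $c/2$ the point $y$ is popular for all three pairs.

Now draw independent $y_{ij}\sim\mu_{x_ix_j}$ for $ij=01,12,20$. With probability at least $c\gamma^3/2$, all three match $y$. Since $\Delta_{x_0x_1}(y)+\Delta_{x_1x_2}(y)+\Delta_{x_2x_0}(y)=0$, we then have

$$(x_1,y_{12})\in Z,\qquad|\Lambda(x_1,y_{12})-\alpha-\beta|\le3C_0, \tag{6}$$

where
$$\alpha=\Lambda(x_1,y_{01})-\Lambda(x_0,y_{01}),\qquad\beta=\Lambda(x_2,y_{12})-\Lambda(x_2,y_{20})+\Lambda(x_0,y_{20}).$$

Sample these six points in a second way. Draw $(x_1,y_{12})\sim\sigma$ and, independently, $x_0\sim\mu$ and three standard Gaussian vectors. Project the Gaussian vectors and normalize them to obtain, in turn,
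$$x_2\perp y_{12},\qquad y_{01}\perp x_0,x_1,\qquad y_{20}\perp x_2,x_0 .$$
By (F2) and (F3), the first law is absolutely continuous with respect to the second. Neither law depends on $B$ or $Z$. Hence (6) has probability at least some $c'(H,\varepsilon)>0$ under the second law.

Fix $x_0$ and the Gaussian vectors so as to retain this probability. Then $\alpha$ is a function of $x_1$ and $\beta$ is a function of $y_{12}$, as required. $\square$

## E Homogenization Proof

*Proof of Proposition 2.* There are finitely many patterns to realize. Fix parameters $\alpha_i,\beta_j,\pi_i,\kappa_j$ for each of them.

**Random realizations.** Let $\omega$ consist of a uniform point $(a,p,q)\in[0,1]\times[0,1]^3\times[0,1]^3$ and an independent uniform orthonormal frame $e_1,e_2,e_3$ of $\mathbb R^3$. The same $\omega$ is used for all patterns. For $s,s'\in[0,1]$, put

$$w=se_1+\sqrt\delta\,\pi_ie_3,\qquad x_i(s)=(p+w,\ \ a+\delta\alpha_i-w\cdot q),$$
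$$w'=s'e_2+\sqrt\delta\,\kappa_je_3,\qquad y_j(s')=(q+w',\ \ -a-p\cdot q+\delta\beta_j-p\cdot w').$$

Then $S(x_i(s),y_j(s'))=\delta\alpha_i+\delta\beta_j+w\cdot w'=\delta t_{ij}$. For small $\delta$, all these points lie in $[-10,10]^4$.

Write $x_*(s)$ and $y_*(s')$ for the points obtained at $\delta=0$. Let $\sigma_0$ be their joint law when $s$ and $s'$ are independent and uniform. Parameterize $\{S=0\}$ by $(x,y_1,y_2,y_3)$. Given the frame and $s,s'$, these coordinates are a volume-preserving affine function of $(a,p,q)$. Hence $\sigma_0$ has a density, and:

**(R1)** After $\delta t_{ij}$ is subtracted from the last coordinate of $y_j$, the law of $(x_i(s),y_j(s'))$ tends to $\sigma_0$ in total variation as $\delta\to0$.

We also need:

**(R2)** As $\delta\to0$, uniformly over measurable $A\subseteq\mathbb R^4$,
$$\mathbb E_\omega\Big(\Pr_s[x_i(s)\in A]-\Pr_s[x_*(s)\in A]\Big)^2\to0 .$$
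The same holds for columns.

To prove (R2), expand the square using an independent copy $\tilde s$ of $s$. It suffices that the laws of $(x_i(s),x_i(\tilde s))$ and $(x_i(s),x_*(\tilde s))$ both tend to that of $(x_*(s),x_*(\tilde s))$ in total variation.

As functions of $(\omega,s,\tilde s)$, these pairs converge in $C^1$. The limit map is a submersion wherever $s\ne\tilde s$. Indeed, $(p,a)$ translates both points freely, while $\tilde s,e_1,q$ move their difference $(\tilde s-s)(e_1,-e_1\cdot q)$ freely. Convergence in total variation follows by changing variables in finitely many submersion charts that cover all but an arbitrarily small measure. The argument for columns is the same, with the roles of $p$ and $q$ exchanged.

**Transfer to the sphere.** Normalizing $(x_1,x_2,x_3,x_4,1)$ and $(y_1,y_2,y_3,1,y_4)$ identifies $\{S=0\}$ with an open set of orthogonal pairs. Under this identification, $\sigma_0$ is absolutely continuous with respect to $\sigma$. Extend all features to the rest of the sphere by copying those of one fixed point.

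Lemmas 4 and 5 then hold for $\sigma_0$. By translating $y_4$, they also hold for the translate $\sigma_t$ of $\sigma_0$ on $\{S=\delta t\}$, with constants independent of $\delta$.

**Coloring.** Fix $\varepsilon_1>0$, small in terms of the total number of entries in all the patterns. Apply Lemma 5 to every $B^l$ and every $t\in\{0,\dots,T\}$. This gives a constant $C$ and a list $\mathcal R$ of scalings. Outside a set of $\sigma_t$-measure $\varepsilon_1$, every pair is *covered*: for each $l$, some $\rho\in\mathcal R$ has $e^{-C}\le\rho|B^l|\le e^C$ at that pair.

Choose $\eta\le\min(1,\varepsilon)/r$. Color each pair $(x,y)$ with the following data.

1. For each $l$ and $\rho\in\mathcal R$, the cell containing $\rho B^l$ in a fixed finite partition of $\mathbb R$. The set $\{e^{-C}\le|z|\le e^C\}$ is a union of cells, and cells meeting $[-e^C,e^C]$ have diameter at most $\varepsilon e^{-C}$.
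2. For all $\rho,\rho'\in\mathcal R$, whether $\rho/\rho'\le1$.
3. For each product $u_cv_c$ in each kernel, its cell in a fixed finite partition into $(1,\infty)$ and subintervals of $(0,1]$ of length at most $\eta^2$.

Each color class is given by a relation between boundedly many features of $x$ and of $y$. This relation is definable in the real field with restricted analytic functions. That structure is o-minimal [7], so its definable families have finite VC dimension [15].

Apply Lemma 4 to every color and every $t$, and take common refinements. We obtain partitions of the two copies of $\mathbb R^4$ into at most $M$ parts. For each $t$, outside a set of $\sigma_t$-measure $\varepsilon_1$, the color of $(x,y)$ is determined by $t$ and by the parts containing $x$ and $y$. The bound $M$ depends on neither $\delta$ nor the kernels.

**Choosing the points.** Given $\omega$, draw a part $A$ with the law of the part containing $x_*(s)$. For each row of each pattern, draw a uniform $s_i$, coupled with $A$ so as to maximize the probability that $x_i(s_i)\in A$. Independently, do the same for the columns, with a part $A'$.

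By (R2) and the bound $M$, the probability that all rows lie in $A$ and all columns lie in $A'$ tends to $1$ as $\delta\to0$, uniformly over the kernels. Each pair $(s_i,s'_j)$ is uniform on the square and independent of $\omega$, so (R1) applies to every entry.

For small enough $\delta$, a union bound now gives realizations in which every entry is covered and its color depends only on $t_{ij}$.

**Conclusion.** The data in items 2 and 3 do not depend on $t_{ij}$ at all. Each such datum records the interval containing a positive rank-one function $g$. On the realization of the pattern $\begin{pmatrix}t&t'\\t'&t\end{pmatrix}$ we have $g_{11}g_{22}=g_{12}g_{21}$. This is impossible if $t$ and $t'$ give different intervals.

Consequently every kernel is $\eta$-flat on every realization, and the members of $\mathcal R$ are ordered in the same way at all entries.

Fix $l$ and $J$. By item 1, for each $t\in J$ a single $\rho_t\in\mathcal R$ satisfies $e^{-C}\le\rho_t|B^l|\le e^C$ at all entries with value $t$. Let $\rho$ be the smallest of these scalings. The maximum of $\rho|B^l|$ over entries with values in $J$ lies in $[e^{-C},e^C]$. Divide $\rho$ by this maximum.

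Let $f(t)$ be the value of $\rho B^l$ of largest modulus among the entries with value $t$. Then $\max|f|=1$. Item 1 gives (a), and Lemma 1 gives (b). $\square$

## F Proof: Analytic Models Represent Only Finitely Many $G_N$

*Proof of Lemma 3.* Submatrices of patterns are patterns. Hence $(f(t_{ij}))$ has rank at most $r$ for patterns of every size with entries in the range.

The pattern $i+j$, with $0\le i\le r$ and $0\le j\le T-r$, gives a nontrivial linear recurrence of order at most $r$. So on $[r,T-r]$,
$$f(t)=\sum_\zeta P_\zeta(t)\,\zeta^t,$$
with distinct nonzero $\zeta\in\mathbb C$, nonzero polynomials $P_\zeta$, and $\sum_\zeta(1+\deg P_\zeta)\le r$.

Suppose $f$ vanished on $[r,T-r]$. Let $t^*$ be a point nearest to this interval with $f(t^*)\ne0$. One of the patterns $t^*\pm(i-j)^2$, $0\le i,j\le r$, would give $f(t^*)$ times the identity matrix, which is nonsingular. So $f$ is not identically zero on this interval.

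Next consider the pattern $r+\alpha+ij$. Its rows are indexed by $0\le\alpha<r$ and $0\le i\le r$, and its columns by $0\le j\le r$. The first $r$ translates of $\sum_\zeta P_\zeta(t)\zeta^t$ span all its translates, and this span contains each $\zeta^t$. So the complex row space of $(f(r+\alpha+ij))$ contains the vector $(\zeta^{ij})_j$ for every $0\le i\le r$.

These $r+1$ vectors are dependent. By the Vandermonde determinant, $\zeta$ is a root of unity of order at most $r$. Hence $f$ is a polynomial of degree less than $r$ on each residue class modulo $r!$ within $[r,T-r]$, and it is nonzero on at least one class. $\square$

Affine changes of the entries preserve the form of a pattern, so Lemma 3 applies on any sufficiently long arithmetic progression.

*Proof of Theorem 2.* Suppose an analytic model represents infinitely many $G_N$. Replace each $H_l$ by the two functions $H_l\pm z_{k+1}$, where the new coordinate is given a small constant value depending on the graph. Their signs determine the sign of $H_l$, so we may assume that all kernels are nowhere zero. Let $r$ satisfy Lemma 1 for $H_1,\dots,H_m$.

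Fix positive integers $n$ and $L$, to be chosen at the end. Put $\lambda_{ab}=e^{-Lab}$ for $a,b\in[n]$. These numbers are irrational and lie in $(0,1)$.

**Step 1: kernels on the continuum.** Fix $T$ and $\varepsilon$. Take $\delta$ from Proposition 2 for the list containing $n^2$ copies of each $H_l$. For $x,y\in\mathbb R^4$, round
$$\big(x/(\delta T),\ a\big)\qquad\text{and}\qquad\big(y_1,\,y_2,\,y_3,\,y_4/(\delta T),\ -Lb\big)$$
to a nearest source and a nearest sink of a represented $G_N$. Let $B^l_{ab}(x,y)$ be the value of $B^l$ at these two nodes. This is a measurable, nowhere-zero $H_l$-kernel.

Take $N$ large. Since $T\lambda_{ab}$ is not an integer, whenever $x,y\in[-10,10]^4$ and $S(x,y)=\delta t$ with $t\in\{0,\dots,T\}$ we have

$$\Phi\big((\operatorname{sgn}B^l_{ab}(x,y))_l\big)=1\iff t>T\lambda_{ab}. \tag{7}$$

**Step 2: polynomials.** Apply Proposition 2. Let $\varepsilon\to0$ along a sequence on which its finitely many functions $f$ converge. Each limit is nonzero, and by (a) and (b) it has rank at most $r$ on the patterns in its domain.

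Apply Lemma 3 to the $mn^2$ kernels in turn, each time taking as domain the progression produced at the previous turn. For large $T$ this yields a progression $J\subseteq\{0,\dots,T\}$. Its step, and its distances from $0$ and from $T$, are bounded independently of $T$. On $J$, the limit function used for $B^l_{ab}$ agrees with a nonzero polynomial $P^l_{ab}$ of degree less than $r$.

By (a) and (7), at any $t\in J$ where none of these polynomials vanishes,

$$\Phi\big((\operatorname{sgn}P^l_{ab}(t))_l\big)=1\iff t>T\lambda_{ab}. \tag{8}$$

Now consider arbitrary nowhere-zero $H_l$-kernels on $([n]\times\{0,1\})\times([n]\times\{0,\dots,r\})$. Write $B^l_{ab}[i,j]$ for the entry in row $(a,i)$ and column $(b,j)$. Let $\Sigma$ be the set of all arrays

$$\left(\frac{B^l_{ab}[1,j]\;B^l_{ab}[0,0]}{B^l_{ab}[1,0]\;B^l_{ab}[0,j]}\right)_{l,a,b;\ 1\le j\le r} \tag{9}$$

that arise from such kernels.

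Let $t_0,\dots,t_r\in J$, with every $P^l_{ab}(t_0)\ne0$. The matrix with rows $(t_0,t_0,\dots,t_0)$ and $(t_0,t_1,\dots,t_r)$ is a pattern. Its realization is the same for all $l,a,b$. In Step 1, the row features depend only on $(x,a)$ and the column features only on $(y,b)$. So the realization gives a point of $\Sigma$. Scalings cancel in (9), and (a) gives

$$\big(P^l_{ab}(t_j)/P^l_{ab}(t_0)\big)_{l,a,b,j}\in\overline\Sigma. \tag{10}$$

**Step 3: roots.** Normalize each polynomial $s\mapsto P^l_{ab}(Ts)$ by a positive factor so that its coefficient vector has norm $1$. Let $T\to\infty$ along a subsequence on which these converge to nonzero polynomials $g^l_{ab}$.

For every $a,b$, some $l$ has $g^l_{ab}(\lambda_{ab})=0$. Otherwise, for large $T$, the signs in (8) would be constant for $t/T$ in a fixed neighborhood of $\lambda_{ab}$. That neighborhood contains points of $J/T$ on both sides of $\lambda_{ab}$, contradicting (8).

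Choose $s_0\in(0,1)$ that is a root of none of the $g^l_{ab}$. By (10),

$$\big(g^l_{ab}(j/r)/g^l_{ab}(s_0)\big)_{l,a,b,j}\in\overline\Sigma. \tag{11}$$

**Step 4: coefficients.** Fix $a,b$ and a corresponding $l$, and write $g^l_{ab}(s)/g^l_{ab}(s_0)=\sum_{p<r}c_ps^p$. This sum vanishes at $\lambda_{ab}$. Hence its two largest terms there, with indices $p\ne p'$, are nonzero and within a factor $r$ of each other in modulus.

By Lagrange interpolation at $1/r,\dots,r/r$, each $c_p$ is a fixed linear combination of the $r$ corresponding entries of (11). Choose a point of $\Sigma$ so close to (11) that the same combinations $\tilde c_p$ are within a factor $2$ of all the nonzero $c_p$, for all $a,b$.

Multiply $\tilde c_p$ by the common denominator $B^l_{ab}[1,0]\prod_{j=1}^rB^l_{ab}[0,j]$. The result, $K^l_p(a,b)$, is a fixed polynomial in the entries $B^l_{ab}[i,j]$. Each clipped product in these entries is formed from a function of $a$ times a function of $b$. So $K^l_p$ is an $H^l_p$-kernel on $[n]\times[n]$, where the admissible function $H^l_p$ depends only on the model, and not on $n$ or $L$.

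We have shown that for every $a,b$ there are $l$ and $p\ne p'$ such that $K^l_p(a,b)$ and $K^l_{p'}(a,b)$ are nonzero and

$$\Big|\log|K^l_p(a,b)|-\log|K^l_{p'}(a,b)|-(p-p')Lab\Big|\le\log(4r). \tag{12}$$

**Step 5: contradiction.** By Ramsey's theorem, pass to a large submatrix on which $(l,p,p')$ is constant. Apply Lemma 2 first to $K^l_p$ and then to $K^l_{p'}$. For suitable $n$ and $C$, depending only on the model, this gives rows $a\ne a'$ and columns $b\ne b'$ on which both kernels are $C$-balanced.

The alternating sum of (12) over these four entries gives

$$L\le L\,|p-p'|\,|a-a'|\,|b-b'|\le2C+4\log(4r).$$

The right side does not depend on $L$. Choosing $L$ larger gives a contradiction. $\square$
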